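# A short proof of the optimal orthogonalization theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Huhtanen and Uusitalo determined how close, in the spectral norm, a matrix $A\in\mathbb C^{n\times k}$ of rank $k$ can be brought to having orthonormal columns by a right factor of the form scalar plus rank at most $j$, for $1\le j\le k/2$. A short geometric proof of their theorem is given, including the norms of an optimal factor. It uses the singular value decomposition, the intermediate value theorem, completion of orthonormal systems and a dimension count. The $2j$ orthonormal columns in the theorem are taken in the basis of right singular vectors, as in the original proof, and an example shows that the standard basis cannot be used instead. A misprinted index is also corrected.

**Keywords** optimal orthogonalization, small rank correction, singular values, Gram-Schmidt process

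**MSC(2020)** 65F25, 15A18, 15A60

## 1 Introduction

This paper deals with orthogonalizing the columns of a matrix $A\in\mathbb C^{n\times k}$ of rank $k$ by a factor that is cheap to store and apply. Let $\mathcal Q$ consist of the $n$-by-$k$ matrices with orthonormal columns, and $\mathcal F_j$ of the $k$-by-$k$ matrices of rank at most $j$. The problem is

$$\min_{X\in\mathbb CI+\mathcal F_j,\ Q\in\mathcal Q}\|AX-Q\| \tag{1.1}$$

in the spectral norm. The main theorem of Huhtanen and Uusitalo [4, Theorem 2.8] states that for $2j<k$ the minimum is

$$\omega_j(A)=\min_{t\in\mathbb R}\max\{|1-\sigma_{j+1}(tA)|,\ |1-\sigma_{k-j}(tA)|\},$$

and that it is zero for $j=\lfloor k/2\rfloor$. The theorem also describes a minimizer. The difficulty is to make a correction of rank $j$ take care of $2j$ singular values.

The proof in [4] first relaxes (1.1) to an additive perturbation problem. This is bounded from below with Weyl's inequalities and a formula for the distance to $\mathcal Q$, itself obtained from a perturbation theorem for singular values. The bound is attained with a lemma of Huhtanen [3], reproduced in [4, Appendix A], which makes a 2-by-2 matrix unitary by solving three nonlinear equations in four complex unknowns. The factor $X$ is then recovered from the additive solution.

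The simplest alternative known to us comes from Del Corso, Poloni, Robol and Vandebril [1, Theorems 3 and 7], who solve the additive problem for square matrices (see also the survey [6, Example 3.11] and, for singular values under perturbations of restricted rank in general, [7]). They split each 2-by-2 block into a rotation and a rank-one matrix by exhibiting a solution of four equations [1, Lemma 5], and obtain optimality from two rounds of Weyl's inequalities. To deduce the theorem of [4], one must still pass to rectangular matrices, optimize the scalar, recover $X$ and find its norms.

We work instead with the subspace on which $X$ is scalar. Once this subspace is chosen, a minimizer is obtained by completing two orthonormal systems to bases. No 2-by-2 decomposition has to be found or verified, no additive problem is introduced, and no perturbation theorem is invoked. The rank, the error and both norms are read off from the definition of $X$. The same subspace, taken for an arbitrary competitor, gives the lower bound.

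The ingredients are known, and the contribution is their use in (1.1). Large and small singular values are paired in [1, 4] as well. Choosing one direction from each pair is the classical way to find a spherical section of an ellipsoid [5, Section 14.4]. Extending an isometry from a subspace to obtain a small rank perturbation appears, e.g., in [2, Section 5]. The dimension count is the one behind the Courant-Fischer theorem.

Section 2 contains the proof and the resulting algorithm. Section 3 explains the two places where our wording of the theorem differs from that of [4], and Section 4 concludes.

## 2 Optimal orthogonalization with $\mathbb CI+\mathcal F_j$

Write the singular value decomposition of $A$ as

$$Av_i=\sigma_iu_i,\qquad \sigma_1\ge\cdots\ge\sigma_k>0,$$

with $v_1,\dots,v_k\in\mathbb C^k$ and $u_1,\dots,u_k\in\mathbb C^n$ orthonormal. As in [4], we take $j\ge1$.

### 2.1 The minimum and a minimizer

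**Theorem 2.1** (See [4]). *Let $A\in\mathbb C^{n\times k}$ have rank $k$ and let $1\le j\le\lfloor k/2\rfloor$. Then* (1.1) *equals $\omega_j(A)$ if $2j<k$, and it equals zero if $j=\lfloor k/2\rfloor$. There is a minimizer*

$$X\in rI+\mathcal F_j,\qquad r=\frac2{\sigma_{j+1}+\sigma_{k-j}},$$

*such that the first $j$ and the last $j$ columns of $AX[v_1\ \cdots\ v_k]$ form an orthonormal system, and*

$$\|X\|=\frac1{\sigma_k},\qquad \|X\|_F^2=\sum_{l=1}^j\Big(\frac1{\sigma_l^2}+\frac1{\sigma_{k-l+1}^2}\Big)+\frac{4(k-2j)}{(\sigma_{j+1}+\sigma_{k-j})^2}. \tag{2.1}$$

*Proof.* *Construction.* The planes $E_l=\operatorname{span}\{v_l,v_{k-l+1}\}$, $l=1,\dots,j$, are mutually orthogonal, and so are their images $AE_l$. Let $E=E_1\oplus\cdots\oplus E_j$. Since $1/r$ is the mean of two numbers in $[\sigma_{k-j+1},\sigma_j]$, we have

$$\|rAv_l\|\ge1\ge\|rAv_{k-l+1}\|,\qquad l=1,\dots,j.$$

By continuity, the quarter circle from $v_l$ to $v_{k-l+1}$ contains a unit vector $w_l$ with $\|rAw_l\|=1$. Thus $w_1,\dots,w_j$ are orthonormal in $E$, and $rAw_1,\dots,rAw_j$ are orthonormal in $AE$. Both spaces have dimension $2j$, so completing the two systems to orthonormal bases gives a unitary map $U:E\to AE$ with $Uw_l=rAw_l$. With $A^{-1}$ denoting the inverse of $A:E\to AE$, define

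$$\begin{aligned} Xx&=A^{-1}Ux, & Qx&=Ux &&\text{for } x\in E,\\ Xv_i&=rv_i, & Qv_i&=u_i &&\text{for } j<i\le k-j. \end{aligned} \tag{2.2}$$

*Properties.* The vectors $u_i$ in (2.2) are orthogonal to $AE$, so $Q\in\mathcal Q$. The matrix $X-rI$ annihilates the $k-j$ orthonormal vectors $w_1,\dots,w_j,v_{j+1},\dots,v_{k-j}$, so its rank is at most $j$. On $E$ we have $AX=U$, which gives the $2j$ orthonormal columns.

The matrix $X$ is the orthogonal direct sum of $A^{-1}U$ on $E$ and $rI$ on $E^\perp$. Its singular values are therefore $1/\sigma_l$ and $1/\sigma_{k-l+1}$ for $l\le j$, together with $k-2j$ copies of $r\le1/\sigma_k$. This gives (2.1).

The error $AX-Q$ vanishes on $E$, which finishes the proof if $2j=k$. Let $2j<k$. The error maps each remaining $v_i$ to $(r\sigma_i-1)u_i$, so its norm is

$$\delta=r\sigma_{j+1}-1=1-r\sigma_{k-j}=\frac{\sigma_{j+1}-\sigma_{k-j}}{\sigma_{j+1}+\sigma_{k-j}}.$$

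This is zero if $k=2j+1$.

*Optimality.* Take any $\alpha\in\mathbb C$, $F\in\mathcal F_j$ and $Q'\in\mathcal Q$. Put $t=|\alpha|$ and $\varepsilon=\|A(\alpha I+F)-Q'\|$. By the triangle inequality, every unit vector $x\in\ker F$ satisfies

$$1-\varepsilon\le t\|Ax\|\le1+\varepsilon. \tag{2.3}$$

Since $\dim\ker F\ge k-j$, every subspace of dimension $j+1$ contains such a vector. One in $\operatorname{span}\{v_1,\dots,v_{j+1}\}$ has $\|Ax\|\ge\sigma_{j+1}$, and one in $\operatorname{span}\{v_{k-j},\dots,v_k\}$ has $\|Ax\|\le\sigma_{k-j}$. Hence

$$1-\varepsilon\le t\sigma_{k-j}\le t\sigma_{j+1}\le1+\varepsilon. \tag{2.4}$$

By definition, $\omega_j(A)$ is the least $\varepsilon$ for which (2.4) holds with some $t\ge0$. So (1.1) is at least $\omega_j(A)$. Moreover, (2.4) implies $(1-\varepsilon)\sigma_{j+1}\le(1+\varepsilon)\sigma_{k-j}$, i.e., $\varepsilon\ge\delta$, so $\omega_j(A)\ge\delta$. Since (2.2) attains $\delta$, the three quantities coincide. □

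For $j=0$, the same argument with $E=\{0\}$ and $X=rI$ shows that (1.1) equals $\omega_0(A)$. This covers the trivial case $k=1$.

### 2.2 Computing the minimizer

Any completion of the two orthonormal systems works in the proof. A convenient one takes a single Gram-Schmidt step in each plane $AE_l$. This gives Algorithm 1, where $(x,y)=y^*x$.

---

**Algorithm 1** An optimal factor for $A$ of rank $k$ and $1\le j\le\lfloor k/2\rfloor$

1. Compute $r$ and the right singular vectors for the $j$ largest and the $j$ smallest singular values.
2. For $l=1,\dots,j$, with $m=k-l+1$:
   - choose $c,s\ge0$ with $c^2+s^2=1$ and $c^2\sigma_l^2+s^2\sigma_m^2=r^{-2}$;
   - put $w_l=cv_l+sv_m$ and $z_l=-sv_l+cv_m$;
   - put $y_l=z_l-r^2(Az_l,Aw_l)\,w_l$.
3. Return $X=rI+\sum_{l=1}^j\big(y_l/\|Ay_l\|-rz_l\big)z_l^*$.

---

**Corollary 2.2.** *Under the assumptions of Theorem* 2.1, *Algorithm* 1 *returns a minimizer with all the properties stated there. If $A$ is real, this minimizer can be taken real.*

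*Proof.* The vector $w_l$ is as in the proof of Theorem 2.1. The pairs $w_l,z_l$ and $rAw_l,Ay_l/\|Ay_l\|$ are orthonormal bases of $E_l$ and $AE_l$, respectively. We may therefore take $Uz_l=Ay_l/\|Ay_l\|$, and then (2.2) is the matrix returned. If $A$ is real, choose real singular vectors. □

## 3 Examples and operator theoretic remarks

In [4, Theorem 2.8], the matrix $AX$ is said to have $2j$ orthonormal columns. What is proved there is that $AX$ is an isometry on $E$ (see [4, (2.15)]), which is exactly the assertion in Theorem 2.1. For columns in the standard basis, the claim can fail for every minimizer.

**Example 3.1.** Let $A\in\mathbb C^{4\times4}$ have singular values $15,14,2,1$ and $v_2=(1,1,1,0)^T/\sqrt3$. Take $j=1$, so that the minimum is $3/4$, and let $X=\alpha I+F$ be any minimizer. Then (2.4) forces $|\alpha|=1/8$.

By (2.3), a unit vector $x\in\ker F\cap\operatorname{span}\{v_1,v_2\}$ has $\|Ax\|\le14$, so it is a multiple of $v_2$. Hence $\|AXv_2\|=7/4$. Since $\|AX\|\le1+3/4$, the vector $v_2$ is a right singular vector of $AX$ for the singular value $7/4$. The standard basis vectors $e_1,e_2,e_3$ therefore satisfy

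$$\|AXe_i\|^2\ge\frac{49}{16}\,|(e_i,v_2)|^2=\frac{49}{48}>1.$$

So at most one column of $AX$ has unit length.

The other difference is that the last denominator of (2.1) is printed in [4] with $\sigma_{k-1}$ in place of $\sigma_{k-j}$. This is a misprint.

**Example 3.2.** Let $k=5$, $j=2$ and $\sigma_3>\sigma_4$. Every minimizer has $AX\in\mathcal Q$, so $XX^*=(A^*A)^{-1}$ and $\|X\|_F^2=\sum_{i=1}^5\sigma_i^{-2}$. This agrees with (2.1). The printed index would replace the term $\sigma_3^{-2}$ by the larger number $4/(\sigma_3+\sigma_4)^2$.

The proof of Theorem 2.1 uses no coordinates in the range of $A$. It thus applies unchanged when the columns of $A$ are $k$ linearly independent vectors in a Hilbert space $\mathcal H$, with $k$ finite and $\mathcal Q$ the set of linear isometries from $\mathbb C^k$ to $\mathcal H$.

## 4 Conclusions

For $A$ of full column rank, problem (1.1) is governed by the subspace on which the factor is scalar. Its dimension is at least $k-j$, which gives the lower bound. The bound is attained because each of the $j$ planes spanned by a pair of extreme singular vectors contains a direction whose length $rA$ already preserves. Only one direction per plane needs to be corrected, so rank $j$ suffices for $2j$ singular values.
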